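\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tp}{\intercal}

\begin{document}

\title{A short proof for Kalman-Bucy filtering and minimum mean square
estimation under convex operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Ji, Kong, Sun and Zhang showed that the minimum mean square
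estimator (MMSE) of a partially observed linear system under a convex
$g$-expectation is the conditional expectation under a worst-case prior. We
give a short proof which needs no minimax theorem. We choose a prior that
maximizes the penalized Bayes risk and mix it with an arbitrary second prior.
Bayes' formula and Fatou's lemma then give a saddle point, and the Pythagorean
identity gives uniqueness. The same lemma proves their existence and uniqueness
theorems for general convex operators on $L^{p}$. We also show that their
filtering equation needs two qualifications: its gain contains the conditional
error covariance, and the worst-case prior depends on the time of estimation.

\textbf{Key words.} Kalman-Bucy filtering; minimum mean square estimator;
worst-case prior; $g$-expectation; convex operator; saddle point

\textbf{AMS subject classifications.} 60G35, 93E11, 62M20, 62C20

\section{Introduction}

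In the Kalman-Bucy model a signal $x$ and an observation $m$ are driven by
independent Brownian motions $w$ and $v$ under a known probability measure $\PP$:
\begin{equation}
\left\{
\begin{array}{rll}
dx(s)&=(B(s)x(s)+b(s))ds+dw(s), & x(0)=x_{0},\\
dm(s)&=(H(s)x(s)+h(s))ds+dv(s), & m(0)=0.
\end{array}
\right.\label{system}
\end{equation}
Given $\cZ_{t}=\sigma\{m(s);0\leq s\leq t\}$, the best mean square estimate of
$x(t)$ is $\E[x(t)|\cZ_{t}]$ (see Liptser and Shiryaev \cite{LS}). Under the
drift uncertainty of Chen and Epstein \cite{CE}, the measure $\PP$ is replaced
by a family of priors $P^{\theta}$, and the estimation problem becomes
\begin{equation}
\inf_{\zeta}\sup_{\theta}\big\{E_{P^{\theta}}\Vert x(t)-\zeta\Vert^{2}
+\alpha_{0,t}(P^{\theta})\big\}.\label{intro}
\end{equation}
Here $\zeta$ is $\cZ_{t}$-measurable and the penalty $\alpha_{0,t}\leq0$
discounts implausible priors.

Without a penalty, the supremum is a sublinear operator. Sun and Ji \cite{SJ}
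and Ji, Kong and Sun \cite{JKS1} constructed the MMSE under such operators, and
the corresponding filters were studied in \cite{JKS2,JKS3}. Allan and Cohen
\cite{AC} approached parameter uncertainty through optimal control, and Zhang
and Xiong \cite{ZX} considered an error integrated over time. Problem
\eqref{intro} is due to Ji, Kong, Sun and Zhang \cite{JKSZ}. Their main result
\cite[Theorems 3.5 and 3.6]{JKSZ} says that a worst-case prior
$P^{\theta^{\ast}}$ exists and that the MMSE is
$E_{P^{\theta^{\ast}}}[x(t)|\cZ_{t}]$, which is computed by a filtering
equation. They also proved that the MMSE exists and is unique under every stable
and proper convex operator \cite[Section 4.2]{JKSZ}.

The proofs in \cite{JKS1,JKS2,JKSZ} rest on a minimax theorem. For
\eqref{intro}, this is combined in \cite{JKSZ} with Koml\'{o}s' theorem and a
convergence lemma for Girsanov kernels. For general operators there are two
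further compactness arguments, one for priors and one for estimators, and a
separate computation for uniqueness.

In this paper we obtain all these results from Lemma \ref{saddle}. It uses
compactness once, to choose the prior. The estimator is then given by Bayes'
formula, and its optimality follows from the single chain of inequalities
\eqref{key}. The minimax identity is a consequence. To apply the lemma to
\eqref{intro}, we only need to know that the penalty is concave and upper
semicontinuous, and both properties can be read off from formula
\eqref{perspective}.

The ingredients have a history. Verd\'{u} and Poor \cite{VP} showed that the
best response to a least favorable model is minimax under a regularity condition
along line segments; see also Gr\"{u}nwald and Dawid \cite{GD}. Our mixing
argument is of this type. The point here is that Bayes' formula gives almost
sure continuity along segments, and for a nonnegative loss this is enough. That
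sets of Girsanov densities are closed and convex goes back to Bene\v{s}
\cite{B71} and Duncan and Varaiya \cite{DV}. Formula \eqref{perspective} is the
perspective construction of convex analysis. As in \cite{JKSZ}, once the prior
is known, the dynamics of the estimator come from the classical filtering
theorem for a single measure.

Our statement of the filtering equation differs from the printed one in
\cite[Theorem 3.6]{JKSZ} in two respects. The gain contains the conditional
error covariance instead of its expectation. Also, the equation associated with
a time $t$ is asserted to give the MMSE at that time only. Examples
\ref{ex-gain} and \ref{ex-time} show that the statement is false without these
qualifications. The examples are not used in the proofs.

Section 2 fixes the setting. Section 3 contains the saddle point lemma and the
solution of \eqref{intro}. General convex operators are treated in Section 4.
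The results we quote, other than textbook facts, are stated in the Appendix.

\section{Preliminaries and problem formulation}

Let $w$ and $v$ be independent Brownian motions on $(\Omega,\cF,\PP)$, of
dimensions $n$ and $k$, with deterministic covariance rates $Q(\cdot)$ and
$R(\cdot)$. Put $W=(w,v)$, $d=n+k$ and $\Sigma=\operatorname{diag}(Q,R)$. We
take $\Sigma$ and $\Sigma^{-1}$ to be bounded (see Remark \ref{rem-cov}). Let
$(\cF_{s})_{0\leq s\leq T}$ be the augmented filtration of $W$, with
$\cF=\cF_{T}$. The symbols $\E$ and $L^{r}$ refer to $\PP$, and $L_{\cC}^{r}$
consists of the $\cC$-measurable elements of $L^{r}$.

\subsection{Priors and $g$-expectation}

Fix $\mu>0$. Let $\Theta$ consist of the progressively measurable processes
$\theta=(\theta_{1},\theta_{2})$, $\theta_{1}\in\R^{n}$, $\theta_{2}\in\R^{k}$,
with values in $[-\mu,\mu]^{d}$. The prior $P^{\theta}$ has density
$f^{\theta}(T)$, where
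\[
f^{\theta}(s)=\exp\Big(-\int_{0}^{s}\theta^{\tp}\Sigma^{-1}dW
-\frac{1}{2}\int_{0}^{s}\theta^{\tp}\Sigma^{-1}\theta\,du\Big).
\]
By Girsanov's theorem, $(w^{\theta},v^{\theta})=W+\int_{0}^{\cdot}\theta\,ds$ is
a $P^{\theta}$-Brownian motion with covariance rate $\Sigma$. The identity
$f^{\theta}(T)^{r}=f^{r\theta}(T)\exp\big(\frac{r^{2}-r}{2}\int_{0}^{T}
\theta^{\tp}\Sigma^{-1}\theta\,ds\big)$ gives
\begin{equation}
\sup_{\theta\in\Theta}\E[f^{\theta}(T)^{r}]<\infty\quad\text{for every }r\in\R.
\label{moments}
\end{equation}
Hence, by the Cauchy-Schwarz inequality, a random variable has moments of all
orders under $P^{\theta}$ if and only if it has them under $\PP$.

A convex generator is a progressively measurable function $g(\omega,s,z)$,
convex in $z=(z_{1},z_{2})\in\R^{n}\times\R^{k}$, such that $g(s,0)=0$ and
\[
|g(s,z)-g(s,z^{\prime})|\leq\mu(\Vert z_{1}-z_{1}^{\prime}\Vert
+\Vert z_{2}-z_{2}^{\prime}\Vert).
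\]
Peng's $g$-expectation \cite{Peng} of $X\in L^{2}$ is $\mathcal{E}_{g}(X)=Y(0)$,
where $(Y,Z)$ is the square integrable solution of
$-dY=g(s,Z)ds-Z^{\tp}dW$, $Y(T)=X$. Set
\[
G(s,\theta)=\inf_{z\in\R^{d}}\{g(s,z)+\langle z,\theta\rangle\},\qquad
\alpha_{0,t}(P^{\theta})=E_{P^{\theta}}\int_{0}^{t}G(s,\theta(s))ds.
\]
Both take values in $[-\infty,0]$. For $\cF_{t}$-measurable $X$, Theorem
\ref{A-dual} gives
\begin{equation}
\mathcal{E}_{g}(X)=\sup_{\theta\in\Theta}
\{E_{P^{\theta}}[X]+\alpha_{0,t}(P^{\theta})\}.\label{dual}
\end{equation}
As in \cite[(2.5)]{JKSZ}, we use this formula also for $X\in L^{r}$ with $r>1$.

\subsection{Problem formulation}

Let $(x,m)$ solve \eqref{system}, with $B,b,H,h$ bounded and deterministic and
$x_{0}\in\R^{n}$. Under $P^{\theta}$ the system reads
\begin{equation}
\left\{
\begin{array}{rll}
dx&=(Bx+b-\theta_{1})ds+dw^{\theta}, & x(0)=x_{0},\\
dm&=(Hx+h-\theta_{2})ds+dv^{\theta}, & m(0)=0.
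\end{array}
\right.\label{system-theta}
\end{equation}
Under $\PP$ the process $x$ is continuous and Gaussian. So
$\sup_{s\leq T}\Vert x(s)\Vert$ has moments of all orders under every prior.

\begin{definition}
Fix $t\in[0,T]$ and $\epsilon>0$. An MMSE of $x(t)$ is a minimizer of
$\mathcal{E}_{g}(\Vert x(t)-\zeta\Vert^{2})$ over the $\R^{n}$-valued
$\zeta\in L_{\cZ_{t}}^{2+\epsilon}$.
\end{definition}

\begin{remark}\label{rem-cov}
The density in \cite{JKSZ} is written without $\Sigma^{-1}$, which corresponds
to $\Sigma=I$. For other covariances this factor is needed to obtain
\eqref{system-theta}. If $Q$ is singular, an equivalent measure can only create
drifts in the range of $Q$. In that case take $dw=Q^{1/2}d\tilde{w}$ with
$\tilde{w}$ standard, and define the filtration, the priors and
$\mathcal{E}_{g}$ from $W=(\tilde{w},v)$. The proofs below are unchanged, with
$Q^{1/2}\theta_{1}$ replacing $\theta_{1}$ in \eqref{system-theta} and in
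Theorem \ref{filter}.
\end{remark}

\section{Kalman-Bucy filtering under $g$-expectation}

We begin with a lemma that holds on any probability space. Let $1<p<\infty$ and
$\frac{1}{p}+\frac{1}{q}=1$. Consider a function $\alpha:L^{q}\to[0,\infty]$
with the following properties:
\begin{itemize}
\item[(A1)] $\alpha$ is convex and lower semicontinuous in norm;
\item[(A2)] $\cD=\{\alpha<\infty\}$ is a nonempty set of strictly positive
probability densities;
\item[(A3)] $\rho(X)=\sup_{f\in\cD}\{\E[fX]-\alpha(f)\}$ is finite for every
$X\in L^{p}$.
\end{itemize}
The formula in (A3) also defines $\rho(X)\in(-\infty,\infty]$ for every
$X\geq0$. Fix an $\R^{n}$-valued $\xi\in L^{2p}$ and a sub $\sigma$-algebra
$\cC$. For $f\in\cD$ and a $\cC$-measurable random vector $\eta$, put
\[
l(f,\eta)=\E[f\Vert\xi-\eta\Vert^{2}]-\alpha(f),\qquad
\eta_{f}=\frac{\E[f\xi|\cC]}{\E[f|\cC]},\qquad V(f)=l(f,\eta_{f}).
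\]
By Bayes' formula, $\eta_{f}$ is the conditional expectation of $\xi$ under
$f\,d\PP$, and by H\"{o}lder's inequality $\xi\in L^{2}(f\,d\PP)$. Therefore the
penalized Bayes risk $V(f)$ is finite, and we have the Pythagorean identity
\begin{equation}
l(f,\eta)=V(f)+\E[f\Vert\eta-\eta_{f}\Vert^{2}].\label{pyth}
\end{equation}
If $\eta\notin L^{2}(f\,d\PP)$, both sides equal $+\infty$.

\begin{lemma}\label{saddle}
Under (A1)--(A3), $V$ attains its maximum on $\cD$. For any maximizer
$f^{\ast}$, the vector $\eta^{\ast}=\eta_{f^{\ast}}$ is the a.s.\ unique
minimizer of $\rho(\Vert\xi-\eta\Vert^{2})$ over all $\cC$-measurable $\eta$,
and the minimum equals $V(f^{\ast})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the prior.} Truncating $\eta_{f}$ in \eqref{pyth} shows that
$V(f)$ is the infimum of $l(f,\eta)$ over bounded $\cC$-measurable $\eta$. For
such $\eta$ we have $\Vert\xi-\eta\Vert^{2}\in L^{p}$. So by (A1) the function
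$V$, extended by $-\infty$ outside $\cD$, is concave and upper semicontinuous on
$L^{q}$. Its superlevel sets are closed and convex, hence weakly closed. They
are bounded by the uniform boundedness principle, because $V(f)\geq c$ implies
$l(f,0)\geq c$, and thus
\[
\E[fX]\leq\rho(\Vert\xi\Vert^{2}+X)-c\quad\text{for all }X\in L^{p}.
\]
As $L^{q}$ is reflexive, these sets are weakly compact, and $V$ has a maximizer.

\emph{Step 2: the estimator.} Let $f^{\ast}$ be a maximizer and let $f\in\cD$.
For $0<\lambda<1$ put $f_{\lambda}=(1-\lambda)f^{\ast}+\lambda f\in\cD$ and
$\eta_{\lambda}=\eta_{f_{\lambda}}$. By maximality, the convexity of $\alpha$
and \eqref{pyth},
\begin{equation}
\begin{aligned}
V(f^{\ast})\geq l(f_{\lambda},\eta_{\lambda})
&\geq(1-\lambda)\,l(f^{\ast},\eta_{\lambda})+\lambda\,l(f,\eta_{\lambda})\\
&\geq(1-\lambda)V(f^{\ast})+\lambda\,l(f,\eta_{\lambda}).
\end{aligned}
\label{key}
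\end{equation}
Hence $l(f,\eta_{\lambda})\leq V(f^{\ast})$. Since $\E[f^{\ast}|\cC]>0$,
\[
\eta_{\lambda}=\frac{(1-\lambda)\E[f^{\ast}\xi|\cC]+\lambda\E[f\xi|\cC]}
{(1-\lambda)\E[f^{\ast}|\cC]+\lambda\E[f|\cC]}
\longrightarrow\eta^{\ast}\quad\text{a.s. as }\lambda\downarrow0.
\]
Fatou's lemma gives $l(f,\eta^{\ast})\leq V(f^{\ast})$. Taking the supremum over
$f$, we get $\rho(\Vert\xi-\eta^{\ast}\Vert^{2})\leq V(f^{\ast})$. On the other
hand, by \eqref{pyth}, every $\cC$-measurable $\eta$ satisfies
\[
\rho(\Vert\xi-\eta\Vert^{2})\geq l(f^{\ast},\eta)
=V(f^{\ast})+\E[f^{\ast}\Vert\eta-\eta^{\ast}\Vert^{2}].
\]
Since $f^{\ast}>0$, the last term is positive unless $\eta=\eta^{\ast}$ a.s.
\end{proof}

\medskip
We return to the setting of Section 2 and fix $t$. For $f\in L^{2}$, set
$\alpha(f)=-\alpha_{0,t}(P^{\theta})$ if $f=f^{\theta}(T)$ for some
$\theta\in\Theta$, and $\alpha(f)=\infty$ otherwise.

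\begin{lemma}\label{penalty}
This function $\alpha$ satisfies (A1)--(A3) with $p=q=2$.
\end{lemma}

\begin{proof}
For $f\in L^{2}$, the martingale representation theorem gives
\[
M(s):=\E[f|\cF_{s}]=\E[f]-\int_{0}^{s}U^{\tp}\Sigma^{-1}dW.
\]
By It\^{o}'s isometry, $f\mapsto(M,U)$ is a bounded linear map into
$L^{2}(ds\otimes d\PP)$. We claim that $f=f^{\theta}(T)$ for some
$\theta\in\Theta$ if and only if
\begin{equation}
\E[f]=1\quad\text{and}\quad\max_{j\leq d}|U^{j}|\leq\mu M
\quad ds\otimes d\PP\text{-a.e.}\label{cone}
\end{equation}
If $f=f^{\theta}(T)$, then $M=f^{\theta}$ and $U=M\theta$. This gives
\eqref{cone}, and shows that $f$ determines $\theta$ a.e. Conversely, assume
\eqref{cone}. Let $\theta=U/M$ where $M>0$ and the inequality holds, and
$\theta=0$ elsewhere. Then $\theta\in\Theta$ and $U=M\theta$ a.e. So $M$ solves
$dM=-M\theta^{\tp}\Sigma^{-1}dW$, $M(0)=1$, whose only solution is $f^{\theta}$.

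Condition \eqref{cone} defines a closed convex subset of $L^{2}$. On this set,
by Tonelli's theorem and the continuity of $g$ in $z$,
\begin{equation}
\alpha(f)=-\E\int_{0}^{t}M\,G(s,\theta)\,ds
=\E\int_{0}^{t}\sup_{z\in\mathbb{Q}^{d}}
\{-M\,g(s,z)-\langle z,U\rangle\}\,ds.\label{perspective}
\end{equation}
The last integrand is a supremum of linear functions of $(M,U)$, one of which is
zero. It is therefore convex, lower semicontinuous and nonnegative. Thus
$\alpha$ is convex, and Fatou's lemma along a.e.\ convergent subsequences shows
that it is lower semicontinuous. This is (A1). Taking $X=0$ in \eqref{dual}
shows that $\cD\neq\emptyset$, which gives (A2). Finally, (A3) follows from
$\alpha\geq0$ and \eqref{moments}.
\end{proof}

\begin{theorem}\label{main}
For each $t\in[0,T]$ there is $\theta^{\ast}\in\Theta$ such that
\begin{equation}
\begin{aligned}
\inf_{\zeta}\mathcal{E}_{g}(\Vert x(t)-\zeta\Vert^{2})
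&=\sup_{\theta\in\Theta}\inf_{\zeta}
\{E_{P^{\theta}}\Vert x(t)-\zeta\Vert^{2}+\alpha_{0,t}(P^{\theta})\}\\
&=\inf_{\zeta}
\{E_{P^{\theta^{\ast}}}\Vert x(t)-\zeta\Vert^{2}
+\alpha_{0,t}(P^{\theta^{\ast}})\},
\end{aligned}
\label{minimax}
\end{equation}
where $\zeta$ ranges over $L_{\cZ_{t}}^{2+\epsilon}$. For any such
$\theta^{\ast}$, the conditional expectation
$E_{P^{\theta^{\ast}}}[x(t)|\cZ_{t}]$ is the unique MMSE of $x(t)$.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{saddle} and \ref{penalty} with $\xi=x(t)$ and $\cC=\cZ_{t}$.
By \eqref{dual},
$\mathcal{E}_{g}(\Vert x(t)-\zeta\Vert^{2})=\rho(\Vert x(t)-\zeta\Vert^{2})$.
For $f=f^{\theta}(T)\in\cD$, Jensen's inequality shows that
$\eta_{f}=E_{P^{\theta}}[x(t)|\cZ_{t}]$ has moments of all orders under
$P^{\theta}$, hence under $\PP$. So $\eta_{f}\in L_{\cZ_{t}}^{2+\epsilon}$, and
the inner infimum in \eqref{minimax} equals $V(f^{\theta}(T))$; both are
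$-\infty$ when $f^{\theta}(T)\notin\cD$. The assertions are now those of Lemma
\ref{saddle}, with $f^{\ast}=f^{\theta^{\ast}}(T)$.
\end{proof}

\medskip
Keep $t$ and $\theta^{\ast}$ fixed. Write $E^{\ast}=E_{P^{\theta^{\ast}}}$, and
for a process $y$ let $\hat{y}(s)=E^{\ast}[y(s)|\cZ_{s}]$, in a progressively
measurable version. With $e=x-\hat{x}$, define
\[
\Pi(s)=E^{\ast}[e(s)e(s)^{\tp}|\cZ_{s}],\qquad
C_{i}(s)=E^{\ast}[e(s)\theta_{i}^{\ast}(s)^{\tp}|\cZ_{s}],\qquad
K=\Pi H^{\tp}-C_{2}.
\]
In one dimension,
$C_{i}=\widehat{x\theta_{i}^{\ast}}-\hat{x}\,\widehat{\theta_{i}^{\ast}}$, which
is the notation of \cite{JKSZ}.

\begin{theorem}\label{filter}
The process
$\hat{I}=m-\int_{0}^{\cdot}(H\hat{x}+h-\widehat{\theta_{2}^{\ast}})ds$ is a
$(\cZ_{s})$-Brownian motion with covariance rate $R$ under $P^{\theta^{\ast}}$.
The MMSE of $x(t)$ is $\hat{x}(t)$, and
\begin{equation}
d\hat{x}=(B\hat{x}+b-\widehat{\theta_{1}^{\ast}})ds+KR^{-1}d\hat{I},
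\qquad\hat{x}(0)=x_{0}.\label{filter-eq}
\end{equation}
The error covariance $P(s)=E^{\ast}[e(s)e(s)^{\tp}]$ is absolutely continuous,
with $P(0)=0$ and
\begin{equation}
\frac{dP}{ds}=BP+PB^{\tp}+Q-E^{\ast}[C_{1}+C_{1}^{\tp}+KR^{-1}K^{\tp}]
\quad\text{a.e.}\label{variance-eq}
\end{equation}
\end{theorem}

\begin{proof}
Theorem \ref{main} identifies the MMSE. Apply Theorem \ref{A-filter} to
\eqref{system-theta} under $P^{\theta^{\ast}}$, with $a=Bx+b-\theta_{1}^{\ast}$
and $c=Hx+h-\theta_{2}^{\ast}$. Since
$\widehat{xc^{\tp}}-\hat{x}\hat{c}^{\tp}=\widehat{ec^{\tp}}=K$, this gives the
assertion on $\hat{I}$ and \eqref{filter-eq}. Next,
$P=E^{\ast}[xx^{\tp}]-E^{\ast}[\hat{x}\hat{x}^{\tp}]$. Apply It\^{o}'s formula
to both products. The stochastic integrals have mean zero, because all moments
are bounded on $[0,T]$. As
$E^{\ast}[\hat{x}\hat{a}^{\tp}]=E^{\ast}[\hat{x}a^{\tp}]$, we obtain
\[
\frac{dP}{ds}=E^{\ast}[ae^{\tp}+ea^{\tp}]+Q-E^{\ast}[KR^{-1}K^{\tp}].
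\]
Substituting $E^{\ast}[ea^{\tp}]=PB^{\tp}-E^{\ast}[C_{1}]$ gives
\eqref{variance-eq}.
\end{proof}

\medskip
Equations (3.8) and (3.9) of \cite{JKSZ} are the scalar forms of
\eqref{filter-eq} and \eqref{variance-eq}, with $P=E^{\ast}[\Pi]$ in place of
$\Pi$ in the gain $K$. The two versions agree when $\Pi$ is deterministic. The
filter of Bene\v{s} \cite{B81} shows that the replacement is not valid in
general. In both examples below, $n=k=1$, $Q=R=\mu=1$ and $x_{0}=b=h=0$.

\begin{example}\label{ex-gain}\upshape
Let $B=0$, $H=1$ and $g(s,z)=z_{1}\tanh w(s)$. Then $G(s,\theta)$ is finite only
at $\theta=(-\tanh w(s),0)$. So this is $\theta^{\ast}$ on $[0,t]$, and
$f^{\theta^{\ast}}(s)=\exp(-s/2)\cosh w(s)$ there. Under $\PP$, the law of
$x(s)=w(s)$ given $\cZ_{s}$ is Gaussian with variance $\tau(s)=\tanh s$ and mean
$\bar{x}(s)$, where $d\bar{x}=\tau(dm-\bar{x}\,ds)$. Bayes' formula gives
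$\hat{x}=\bar{x}+\tau\tanh\bar{x}$, and hence
\[
\frac{d\langle\hat{x},m\rangle}{ds}=\tau+\frac{\tau^{2}}{\cosh^{2}\bar{x}}.
\]
This is random for $s>0$. Since $\theta_{2}^{\ast}=0$, equation
\eqref{filter-eq} with $P$ in place of $\Pi$ would make it deterministic.
\end{example}

The second example shows that $\hat{x}(s)$ need not be the MMSE of $x(s)$ for
$s<t$, whichever worst-case prior for time $t$ is chosen.

\begin{example}\label{ex-time}\upshape
Let $T=2$, $H=0$, $B(s)=\mathbf{1}_{\{s>1\}}\log\kappa$ with $0<\kappa<1$, and
\[
g(s,z)=\mathbf{1}_{\{s\leq1\}}\max_{0\leq a\leq1}(az_{1}-a^{2}/2).
\]
The penalty is finite exactly when $\theta=(-a,0)$ with
$0\leq a(s)\leq\mathbf{1}_{\{s\leq1\}}$ a.e.\ on $[0,t]$, and then
$\alpha=\frac{1}{2}E_{P^{\theta}}\int_{0}^{t}a^{2}ds$.

The MMSE of $x(1)=w(1)$ does not depend on $\kappa$, and it is not zero.
Otherwise $E^{\ast}\int_{0}^{1}a^{\ast}ds=E^{\ast}[w(1)]=0$, so $a^{\ast}=0$ on
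$[0,1]$, and Theorem \ref{main} would give $\mathcal{E}_{g}(w(1)^{2})=1$. But
the choice $a=1$ in \eqref{dual} shows that $\mathcal{E}_{g}(w(1)^{2})\geq3/2$.

Now let $t=2$. We have $x(2)=\kappa w(1)+N$, where
$N=\int_{1}^{2}\kappa^{2-s}dw$ is centered and independent of $\cF_{1}$. Every
$f\in\cD$ is $\cF_{1}$-measurable and satisfies $\E[fw(1)^{2}]\leq4$. So for any
maximizer $f^{\ast}$ of $V$,
\[
\kappa^{2}+\E[N^{2}]=V(1)\leq V(f^{\ast})\leq l(f^{\ast},0)
\leq4\kappa^{2}+\E[N^{2}]-\alpha(f^{\ast}).
\]
Thus $\E[f^{\ast}\log f^{\ast}]=\alpha(f^{\ast})\leq3\kappa^{2}$. By Pinsker's
inequality and \eqref{moments}, $f^{\ast}\to1$ in $L^{2}$ as $\kappa\to0$,
uniformly over the maximizers. By Bayes' formula,
$\hat{x}(1)\to\E[w(1)|\cZ_{1}]=0$ in probability. Hence for small $\kappa$,
$\hat{x}(1)$ is not the MMSE of $x(1)$.
\end{example}

\section{MMSE under general convex operators on $L^{p}$}

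In this section $(\Omega,\cF,\PP)$ is any probability space, $1<p\leq2$ and
$\frac{1}{p}+\frac{1}{q}=1$.

\subsection{Convex operators}

A normalized convex operator is a monotone convex map $\rho:L^{p}\to\R$ such
that $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for $c\in\R$. For a probability
density $f\in L^{q}$ put
\begin{equation}
\alpha(f)=\sup\{\E[fX];\ X\in L^{p},\ \rho(X)\leq0\},\label{minimal}
\end{equation}
and put $\alpha(f)=\infty$ for all other $f\in L^{q}$. Let
$\cD=\{\alpha<\infty\}$. We use the terminology of \cite{JKSZ}.

\begin{definition}
The operator $\rho$ is proper if every $f\in\cD$ is strictly positive. A proper
operator is stable if $f/\E[f|\cC]\in\cD$ for all $f\in\cD$ and all sub
$\sigma$-algebras $\cC$.
\end{definition}

\subsection{Existence and uniqueness}

\begin{theorem}\label{general}
Let $\rho$ be a normalized convex operator which is proper and stable. Let
$\xi\in L^{4p}$ and let $\cC$ be a sub $\sigma$-algebra. Then
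$\rho((\xi-\eta)^{2})$ has a unique minimizer over $\eta\in L_{\cC}^{2p}$. It is
the conditional expectation of $\xi$ given $\cC$ under $f^{\ast}d\PP$ for some
$f^{\ast}\in\cD$.
\end{theorem}

\begin{proof}
The probability densities form a closed convex subset of $L^{q}$. On it,
$\alpha$ is a supremum of continuous linear functionals, one of which is zero.
So $\alpha\geq0$ and (A1) holds. Theorem \ref{A-convex} and properness give (A2)
and (A3), with the given operator $\rho$. By Lemma \ref{saddle}, it only remains
to check that $\eta^{\ast}\in L^{2p}$. We do this as in \cite{JKS1,JKSZ}. By
stability, $\bar{f}=f^{\ast}/\E[f^{\ast}|\cC]$ belongs to $L^{q}\subset L^{2}$.
The conditional Jensen inequality under $f^{\ast}d\PP$ then gives
\[
\E|\eta^{\ast}|^{2p}\leq\E[\bar{f}\,|\xi|^{2p}]
\leq\Vert\bar{f}\Vert_{L^{2}}\Vert\xi\Vert_{L^{4p}}^{2p}<\infty,
\]
as required.
\end{proof}

\begin{remark}
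Stability, the restriction $p\leq2$ and the moment of order $4p$ serve only for
the last estimate. For any proper $\rho$, $1<p<\infty$ and $\xi\in L^{2p}$,
Lemma \ref{saddle} still gives a unique minimizer among all $\cC$-measurable
estimators.
\end{remark}

\section{Appendix}

The three classical results below are also used in \cite{JKSZ}. The first two
express the operators as suprema over priors, and the third concerns filtering
under one fixed measure. The usual statements of the first and third have unit
covariances. The forms given here follow by passing to $\int\Sigma^{-1/2}dW$ and
$\int R^{-1/2}dm$.

\begin{theorem}[El Karoui, Peng and Quenez \cite{EPQ}]\label{A-dual}
Let $g$ be a convex generator as in Section 2. Then \eqref{dual} holds for every
$t\in[0,T]$ and every $X\in L_{\cF_{t}}^{2}$.
\end{theorem}

\begin{theorem}[Kaina and R\"{u}schendorf \cite{KR}]\label{A-convex}
Let $1<p<\infty$ and let $\rho:L^{p}\to\R$ be a normalized convex operator, with
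$\alpha$ defined by \eqref{minimal}. Then
$\rho(X)=\sup_{f\in\cD}\{\E[fX]-\alpha(f)\}$ for every $X\in L^{p}$.
\end{theorem}

\begin{theorem}[Fujisaki, Kallianpur and Kunita \cite{FKK}]\label{A-filter}
On a filtered probability space, let $w$ and $v$ be independent Brownian motions
of the filtration, with bounded deterministic covariance rates $Q$ and $R$, and
let $R^{-1}$ be bounded. Let
\[
dx=a\,ds+dw,\quad x(0)=x_{0},\qquad dm=c\,ds+dv,\quad m(0)=0,
\]
where $a$ and $c$ are progressively measurable and each of their moments is
bounded on $[0,T]$. Let a hat denote conditional expectation given
$\cZ_{s}=\sigma\{m(u);u\leq s\}$. Then $I=m-\int_{0}^{\cdot}\hat{c}\,ds$ is a
$(\cZ_{s})$-Brownian motion with covariance rate $R$, and $\hat{x}$ has a
continuous version satisfying
\[
d\hat{x}=\hat{a}\,ds+(\widehat{xc^{\tp}}-\hat{x}\hat{c}^{\tp})R^{-1}dI,
\qquad\hat{x}(0)=x_{0}.
\]
\end{theorem}

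See also \cite[Theorem 8.1]{LS} for the last result.

\end{document}
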